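\documentclass[a4paper,twocolumn,10pt]{article}
\usepackage[margin=1.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks]{hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Exact learning of $t$-doped stabilizer states with arbitrary gates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n$-qubit state prepared by Clifford gates and $t$ $T$-gates can be learned exactly from $\poly(n,2^t)$ copies, because its distinct Pauli expectation values are at least $2^{-O(t)}$ apart. We determine which other doping gates have this property. For any finite set of gates, used together with their inverses, $\poly(n,2^t)$ copies suffice if and only if every gate has algebraic entries up to a global phase. Every other set requires $2^{\Omega(t^2)}$ copies. When the gates involve a single transcendental parameter, the exponent is Mahler's order function of that parameter, up to constant rescalings. For almost every rotation angle it is $\Theta(t^2)$, so polynomially many copies suffice only for $t=O(\sqrt{\log n})$. For an algebraic phase of degree $D$ and Mahler measure $M$, it is $\Theta((D+\log M)t)$.
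\end{abstract}

\section{Introduction}
Tomography of a general quantum state can only be approximate. If the state is promised to lie in a known finite family, one can instead ask the learner to name it. Stabilizer states are the basic example: $O(n)$ copies identify an $n$-qubit stabilizer state~\cite{montanaro}.

The next family to consider is that of $t$-doped stabilizer states, prepared from $\ket{0^n}$ by Clifford gates and at most $t$ non-Clifford gates. Lai and Cheng~\cite{lai} treated certain circuits with one layer of $T$-gates. General $t$-doped states can be learned to trace distance $\varepsilon$ with $\poly(n,2^t,1/\varepsilon)$ resources~\cite{grewal,hangleiter,bittel}, and the choice of local non-Clifford gates plays no role in this bound. For $T$-gates, Leone, Oliviero and Hamma~\cite{leone} showed that $\poly(n,2^t)$ resources even yield an exact description. Their argument rests on a \emph{finite resolution}: two Pauli expectation values of the state either agree or differ by at least $2^{-O(t)}$. They derive it from Liouville's theorem for $\sqrt2$, and point out that their bound is specific to the $T$-gate.

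Yet every finite set of doping gates produces a finite family of states, so exact learning always makes sense. For which gates is it as cheap as for $T$? One expects Liouville's argument to cover algebraic gates. One also expects bad exceptions, such as rotations by angles extremely well approximated by rational multiples of $\pi$. Neither observation says anything about a typical angle, or about a rotation by one radian.

In this paper, we show that the algebraic gates are the only ones, and that all others are separated from them by a quadratic gap in the exponent. The reason is that, with any non-Clifford gate, $O(s)$-doped circuits can evaluate every polynomial of degree $s$ with $s$-bit integer coefficients. There are $2^{\Theta(s^2)}$ such polynomials, and at a transcendental point their values are all different.

Let us fix the setting. Throughout, $\G$ is a finite set of $l$-qubit gates, at least one of which is not Clifford up to a phase. A \emph{$t$-doped circuit} consists of Clifford gates and at most $t$ gates that belong to $\G$ or are inverses of gates in $\G$. For the phase gate $R_\theta=\operatorname{diag}(1,e^{i\theta})$ the inverse adds nothing, since $R_\theta^\dag\propto XR_\theta X$. We call $\G$ \emph{algebraic} if each of its gates is proportional to a matrix with algebraic entries. The \emph{resolution} is
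\begin{equation}
\delta_t:=\min|\tr(P\psi)-\tr(Q\psi)|,
\end{equation}
where the minimum runs over $t$-doped states $\psi$ on any number of qubits and Pauli strings $P,Q$ for which the difference is nonzero.

We write $N(n,t)$ for the least number of copies from which every $t$-doped $n$-qubit state can be identified with probability at least $2/3$. The learner knows $\G$ exactly, and may use any joint measurement and unlimited computation. Logarithms are in base $2$. Constants may depend on $\G$, and on the number $\xi$ below, unless they are called absolute.

We summarize the results in three theorems.

\begin{theorem}\label{thm:dich}
Let $n>t$.

(a) If $\G$ is algebraic, then $\delta_t=2^{-\Theta(t)}$. Exact learning is possible with $\poly(n,2^t)$ copies and time, and $N(n,t)\ge2^{\Omega(t)}$.

(b) If $\G$ is not algebraic, then
\begin{equation}
\delta_t\le2^{-\Omega(t^2)},\qquad N(n,t)\ge2^{\Omega(t^2)}.
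\end{equation}
The lower bounds hold for all sufficiently large $t$, even if only the stabilizer group has to be learned.
\end{theorem}

To describe the growth more finely, let $\mathcal{P}_s$ be the set of integer polynomials of degree at most $s$ with coefficients of absolute value at most $2^s$. The \emph{order function} of $\xi\in\mathbb{C}$ is
\begin{equation}
\omega_\xi(s):=\max_{p\in\mathcal{P}_s,\ p(\xi)\ne0}\ \log\frac1{|p(\xi)|}.
\end{equation}
Up to normalization, this is the function that Mahler introduced to classify transcendental numbers~\cite{mahler}. Let $K\subset\mathbb{R}$ be the field generated by the \emph{transfer coefficients}
\begin{equation}
r_V(P,Q):=2^{-l}\tr(QV^\dag PV),\qquad V\in\G,
\end{equation}
where $P,Q$ are $l$-qubit Pauli strings. For $\G=\{R_\theta\}$ one has $K=\Q(\cos\theta,\sin\theta)$, so the next theorem covers every non-Clifford phase gate.

\begin{theorem}\label{thm:order}
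Suppose that $K$ is algebraic over $\Q(\xi)$ for some $\xi\in K$, and put $\Phi(s)=s+\omega_\xi(s)$. There is an integer $C$ such that, for all $t\ge C$,
\begin{equation}
\Phi(\lfloor t/C\rfloor)-C\le\log\frac1{\delta_t}\le C\,\Phi(Ct).
\end{equation}
For $n>t$ the same bounds hold for $\log N(n,t)$, with $C\log n$ added on the right.
\end{theorem}

\begin{theorem}\label{thm:examples}
(a) For almost every $\theta$, the set $\G=\{R_\theta\}$ has $\log(1/\delta_t)=\Theta(t^2)$.

(b) Let $\G=\{R_\theta\}$, where $e^{i\theta}\notin\{\pm1,\pm i\}$ is algebraic of degree $D$ and Mahler measure $M$. For $t\ge t_0(\theta)$,
\begin{equation}
\log(1/\delta_t)=\Theta\big((D+\log M)\,t\big),
\end{equation}
with absolute implied constants.

(c) For Haar-almost every $l$-qubit gate $V$, the set $\G=\{V\}$ has $\Omega(t^2)\le\log(1/\delta_t)\le O(t^3)$.

For $n>t$ the same estimates hold for $\log N(n,t)$, with $O(\log n)$ added to the upper bounds.
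\end{theorem}

In particular, take $t=\lfloor\log n\rfloor$. Exact learning needs polynomially many copies if the doping angle is $\pi/4$, but $n^{\Theta(\log n)}$ copies for almost every other angle. Since $e^{i}$ is transcendental, it needs $n^{\Omega(\log n)}$ copies if the angle is one radian.

\section{Arithmetic structure of $t$-doped stabilizer states}\label{sec:structure}
Let $\psi$ be a $t$-doped state, and propagate a Pauli string backwards through its circuit. A Clifford gate maps it to a signed Pauli string. A doping gate replaces it by at most $4^l$ strings, weighted by transfer coefficients. Inverses bring no new coefficients, because $r_{V^\dag}(P,Q)=r_V(Q,P)$. At the start of the circuit, each string has expectation $0$ or $1$ in $\ket{0^n}$. Hence
\begin{equation}\label{eq:paths}
\tr(P\psi)=\sum_{\pi}\pm\,r_{\pi,1}\cdots r_{\pi,t},
\end{equation}
where the sum has at most $4^{lt}$ terms and each $r_{\pi,j}$ is a transfer coefficient. If fewer than $t$ doping gates occur, we pad the products with $r_V(I,I)=1$.

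The set $E_t$ of all Pauli expectation values of $t$-doped states, on any number of qubits, is therefore a finite subset of $K$. In particular $\delta_t>0$. Any two elements of $E_t$ are expectation values of one $2t$-doped state, namely a tensor product. Thus distinct elements of $E_t$ differ by at least $\delta_{2t}$.

Suppose that $K$ is algebraic over $\Q(\xi)$, with $\xi\in K$. Taking the norm of a difference of two sums \eqref{eq:paths} down to $\Q(\xi)$ and clearing denominators gives a nonzero value $p(\xi)$ with $p\in\mathcal{P}_{O(t)}$. This leads to
\begin{equation}\label{eq:upper}
\log(1/\delta_t)\le\omega_\xi(Ct)+Ct,
\end{equation}
as we prove in Appendix~\ref{app:norm}. The set $\G$ is algebraic exactly when $K$ is a number field (Appendix~\ref{app:field}). In that case we may take $\xi=0$. Since $\omega_0=0$, we get $\delta_t\ge2^{-O(t)}$.

\section{Learning algorithm from the finite resolution}\label{sec:algorithm}
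The resolution turns approximate learning into exact learning by rounding. The stabilizers of a state that act trivially on $l$ given qubits form a subgroup of index at most $4^l$. A $t$-doped state therefore has at least $n-2lt$ independent stabilizers.

We use the following result of Grewal, Iyer, Kretschmer and Liang~\cite[Secs.~6--7]{grewal}. Let $\ket\psi$ have at least $n-k$ independent stabilizers. With $\poly(n,2^k,1/\varepsilon)$ copies and time, one can find a Clifford circuit $\mathcal{D}$, an integer $m\ge n-k$ and a state $\ket{\hat\phi}$ such that, with probability at least $2/3$, the state $\mathcal{D}\ket\psi$ is within trace distance $\varepsilon$ of $\ket{0^m}\ket{\hat\phi}$.

Run this algorithm with $k=\min(n,2lt)$ and $\varepsilon\le\delta_{2t}/5$. The state $\mathcal{D}\ket\psi$ is again $t$-doped. Each of its Pauli expectation values is therefore the unique element of $E_t$ within $2\varepsilon$ of the corresponding value for $\ket{0^m}\ket{\hat\phi}$. In particular $Z_1,\dots,Z_m$ have expectation exactly $1$, so $\mathcal{D}\ket\psi=\ket{0^m}\ket\phi$ for some $\ket\phi$.

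Rounding the at most $4^{2lt}$ expectation values of $\hat\phi$ now determines $\phi$. This gives the stabilizer group of $\psi$ and the exact expectation value on each of its cosets, which is the description used in~\cite{leone}. For every $\G$ we obtain
\begin{equation}\label{eq:alg}
N(n,t)\le\poly(n,2^t,1/\delta_{2t}),
\end{equation}
where the polynomial depends only on $l$.

If $\G$ is algebraic, then $E_t$ is contained in an explicit set of $2^{O(t)}$ numbers that are $2^{-O(t)}$ apart (Appendix~\ref{app:norm}). With a suitable $\varepsilon=2^{-O(t)}$ we can round by searching that set, and the total time is $\poly(n,2^t)$.

\section{Nearly indistinguishable $t$-doped stabilizer states}\label{sec:lower}
We now prove a converse to Eqs.~\eqref{eq:upper} and \eqref{eq:alg}. Given $p\in\mathcal{P}_s$ with $p(\xi)\neq0$, we will construct an $O(s)$-doped state in which one qubit has a nonzero probability, at most $|p(\xi)|^2$, of being $1$.

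Approximate universality is not enough for this purpose. The probability in question can be as small as $2^{-\Omega(s^2)}$, and compilation errors would swamp it. Nor is an exact Toffoli gate available in general. The construction below is exact and uses only that some gate of $\G$ is not Clifford. It has four steps.

\emph{A doubly controlled gate.} A commutator of two controlled involutions gives a $4$-doped circuit
\begin{equation}\label{eq:lambda}
\Lambda=\sum_{x,y\in\{0,1\}}\ket{xy}\!\bra{xy}\otimes W^{xy},
\end{equation}
where $W$ is an $l$-qubit unitary with
\begin{equation}\label{eq:beta}
\beta:=\bra{10^{l-1}}W\ket{0^l}\neq0.
\end{equation}
See Lemma~\ref{lem:lambda} in Appendix~\ref{app:gadgets}. On a target prepared in $\ket{0^l}$, this gate computes AND with one-sided error. The first target qubit stays exactly $0$ if $xy=0$, and it becomes $1$ with some probability $\gamma\in(0,1]$ if $xy=1$.

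\emph{Arithmetic with postselection.} A \emph{gadget} is a doped circuit in which some inputs are prepared in stabilizer states and some outputs are projected onto stabilizer states. It \emph{realizes} a vector or operator if it equals a nonzero multiple of it. Gadgets can be composed, and all their projections can be deferred to the end. Lemma~\ref{lem:field} shows that fixed gadgets realize
\begin{equation}\label{eq:gadgets}
\Pi=I-\ket{11}\!\bra{11}\quad\text{and}\quad\ket{v_a}=\ket0+a\ket1
\end{equation}
for each $a$ in the field $F$ generated by $i$ and the ratios of entries of each gate in $\G$. This field contains $K$ (Appendix~\ref{app:field}).

\emph{Evaluating a polynomial.} Start from $\ket1\ket{v_{a_1}}\cdots\ket{v_{a_k}}$, with bits labelled $x_0,\dots,x_k$. On each pair of consecutive qubits, remove the pattern $01$ using $\Pi$ conjugated by $X\otimes I$. The surviving strings are $1^{j+1}0^{k-j}$, with amplitudes $a_1\cdots a_j$. Then replace $x_j$ by $x_j\oplus x_{j+1}$ for $j=0,\dots,k-1$, in this order. We have realized
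\begin{equation}\label{eq:onehot}
\sum_{j=0}^ka_1\cdots a_j\ket{e_j},
\end{equation}
where $e_j$ has a single $1$, in position $j$.

Fix $\xi\in F$ and $s\ge1$. Use Eq.~\eqref{eq:onehot} with the lists $(\xi,\dots,\xi)$ of length $s$ and $(1,2,\dots,2)$ of length $s+1$. This realizes
\begin{equation}
\Big(\sum_{j=0}^s\xi^j\ket{e_j}\Big)\otimes\Big(\sum_{k=0}^{s+1}w_k\ket{e_k}\Big),
\end{equation}
where $w=(1,1,2,4,\dots,2^s)$. The subset sums of $w$ are all the integers in $[0,2^{s+1}]$. Its signed sums are therefore all the even integers in $[-2^{s+1},2^{s+1}]$. For any $p=\sum_jc_jx^j\in\mathcal{P}_s$ we can thus choose bits $b_{jk}$ with
\begin{equation}
\sum_k(-1)^{b_{jk}}w_k=2c_j,\qquad j=0,\dots,s.
\end{equation}
Whenever $b_{jk}=1$, apply a CZ gate between qubit $j$ of the first register and qubit $k$ of the second. Then project every qubit onto $\ket+$. The result is proportional to
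\begin{equation}
\sum_{j,k}(-1)^{b_{jk}}\xi^jw_k=2p(\xi).
\end{equation}

All $\Theta(s^2)$ bits of $p$ have entered through Clifford gates. The non-Clifford gates occur in $O(s)$ copies of the fixed gadgets for $\Pi$, $\ket{v_\xi}$ and $\ket{v_2}$. Deferring the projections, we obtain an $O(s)$-doped unitary $U_p$ on $m=O(s)$ qubits with
\begin{equation}\label{eq:amp}
\bra{0^m}U_p\ket{0^m}=\kappa_s\,p(\xi),
\end{equation}
where $\kappa_s\ne0$ does not depend on $p$. The constant polynomial $2^s$ belongs to $\mathcal{P}_s$, so $|\kappa_s|\le2^{-s}$.

\emph{Removing the postselection.} Prepare $X^{\otimes m}U_p\ket{0^m}$ and a qubit $f_0$ in the state $\ket1$. For $j=1,\dots,m$, apply $\Lambda$ to a fresh target $\ket{0^l}$, with $f_{j-1}$ and the $j$th data qubit as controls. Call the first qubit of this target $f_j$. The resulting state $\ket\psi$ is prepared unitarily.

The gate $\Lambda$ commutes with computational basis measurements of its controls. Hence $f_m$ can be $1$ only if all data qubits are $1$, and in that case it is $1$ with probability $\gamma^m$. By Eq.~\eqref{eq:amp},
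\begin{equation}
q:=\Pr[f_m=1]=\gamma^m|\kappa_sp(\xi)|^2.
\end{equation}
Choosing $p$ to attain the maximum that defines $\omega_\xi(s)$ gives
\begin{equation}\label{eq:q}
0<q\le4^{-s-\omega_\xi(s)}.
\end{equation}
There is an integer $c_0$, depending only on $\G$ and $\xi$, such that $\ket\psi$ is $c_0s$-doped and has at most $c_0s$ qubits.

The expectation values of $I$ and $Z_{f_m}$ in $\psi$ differ by $2q$, so $\delta_{c_0s}\le2q$. For learning, append one qubit and consider
\begin{equation}
\ket{\psi_0}=\ket\psi\ket0,\qquad\ket{\psi_1}=\mathrm{CNOT}\ket\psi\ket0,
\end{equation}
where the CNOT goes from $f_m$ to the new qubit. Both states are $c_0s$-doped, and $\braket{\psi_0|\psi_1}=1-q$. Their stabilizer groups differ, since $Z$ on the new qubit has expectation $1$ in $\psi_0$ and $1-2q\ne\pm1$ in $\psi_1$.

The trace distance between $N$ copies of the two states is
\begin{equation}
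\sqrt{1-(1-q)^{2N}}\le\sqrt{2Nq}.
\end{equation}
Success probability $2/3$ on both requires this distance to be at least $1/3$, so $N\ge1/(18q)$. We may pad the states with qubits in $\ket0$. Thus, for $\xi\in F$, $n>t\ge c_0$ and $s=\lfloor t/c_0\rfloor$,
\begin{equation}\label{eq:lower}
\log\min\{\delta_t^{-1},N(n,t)\}\ge2s+2\omega_\xi(s)-5.
\end{equation}

Theorem~\ref{thm:order} follows from Eqs.~\eqref{eq:upper}, \eqref{eq:alg} and \eqref{eq:lower}, since $\omega_\xi$ is nonnegative and nondecreasing. Taking $\xi=0$ in Eq.~\eqref{eq:lower} completes the proof of Theorem~\ref{thm:dich}(a).

If $\G$ is not algebraic, then $K$ contains a real transcendental number $\xi$. The $(2^s+1)^{s+1}$ polynomials of degree at most $s$ with coefficients in $\{0,\dots,2^s\}$ take distinct values at $\xi$. These values lie in an interval of length $2^{O(s)}$, and the difference of any two of the polynomials belongs to $\mathcal{P}_s$. The pigeonhole principle gives Mahler's bound
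\begin{equation}
\omega_\xi(s)\ge s^2-O(s).
\end{equation}
Inserting it into Eq.~\eqref{eq:lower} proves Theorem~\ref{thm:dich}(b).

Two further consequences of the construction are worth recording. First, supplying a complex conjugate copy with every copy only squares the overlap of the two hypotheses. The lower bounds therefore also apply to learners that sample the characteristic distribution $\Xi_\psi(P)=2^{-n}\tr^2(P\psi)$, as the first algorithm of~\cite{leone} does.

Second, a gap remains when Clifford gates are counted as well. The CZ layer can be implemented with $O(s^2/\log s)$ gates from $\{H,S,\mathrm{CNOT}\}$~\cite{aaronson}, and the rest of the circuit has $O(s)$ gates. If $\G$ is not algebraic, circuits with $g$ gates in total thus have nonzero one-qubit outcome probabilities as small as $2^{-\Omega(g\log g)}$. If $\G$ is algebraic, such probabilities are at least $2^{-O(g)}$.

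\section{Doping with phase gates and random gates}\label{sec:examples}
Let us turn to Theorem~\ref{thm:examples}. For $\G=\{R_\theta\}$, Theorem~\ref{thm:order} applies with $\xi=\cos\theta$. Nesterenko~\cite{nesterenko} proved that $\omega_\xi(s)=O(s^2)$ for almost every real $\xi$; see Appendix~\ref{app:dio}. Almost every $\xi$ is also transcendental, and the preimage of a null set under the cosine is null. This proves part (a). It also shows that the exponent $t^2$ in Theorem~\ref{thm:dich}(b) is optimal.

Next let $z=e^{i\theta}$ be algebraic, and put $\mu=D+\log M$. In Appendix~\ref{app:rate} we prove that
\begin{align}
\log(1/\delta_t)&\le9\mu t&&(t\ge1),\label{eq:rateup}\\
s+\omega_z(s)&\ge\mu s/6&&(s\ge s_0(z)).\label{eq:ratelow}
\end{align}
For $\xi=z$, the constant $c_0$ of Section~\ref{sec:lower} is absolute. Indeed, $\ket{v_z}\propto R_\theta\ket+$ uses one doping gate. The gadgets for $\Pi$ and for $\ket{v_2}$, obtained as $2=1+1$, each use eight doping gates and a bounded number of qubits. Part (b) now follows from Eqs.~\eqref{eq:alg} and \eqref{eq:lower}.

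For example, the rotation by $2\pi/2^k$, with $k\ge3$, lies in the $k$th level of the Clifford hierarchy and has $D=2^{k-1}$ and $M=1$. For large $t$, exact learning then takes $2^{\Theta(2^kt)}$ copies, up to a factor $\poly(n)$. The cost per doping gate is doubly exponential in the level.

Finally, a Haar-random gate is almost surely not algebraic, which gives the lower bounds in part (c). The upper bound on $\log(1/\delta_t)$ is proved in Appendix~\ref{app:haar}, and Eq.~\eqref{eq:alg} transfers it to $N(n,t)$.

\section{Related work}
The closest result is the finite resolution for $T$-gates in~\cite{leone}. Earlier, Beverland, Campbell, Howard and Kliuchnikov~\cite{beverland} used the discreteness of probabilities obtainable from few magic states to prove synthesis lower bounds. Liouville estimates for general algebraic gates appear in Kuperberg's treatment of postselection~\cite{kuperberg} and in the work of Fox and Karamchedu on shallow circuits~\cite{fox}. Our upper bounds for algebraic gates adapt this method to doped circuits. The main new contribution is the converse, Eq.~\eqref{eq:lower}, which holds for every $\G$.

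Exact recovery has also been obtained under separation promises: for stabilizer groups with a gap in the Pauli spectrum~\cite{zabokritskiy}, and for Clifford-scrambled product states with factors from a finite set~\cite{haug}. Our results determine how much separation a bound on the doping provides by itself. Liu and Meng~\cite{liu} classify gate sets by the complexity of computing exact amplitudes. In that problem, transcendental gates can be specialized to algebraic ones without leaving the hard class. Here the two kinds of gates behave differently.

In fixed dimension, Gamburd, Jakobson and Sarnak~\cite{gjs} studied generators of subgroups of $SU(2)$ whose words of length $g$, when distinct, are $2^{-O(g)}$ apart. Algebraic generators have this property, and they asked whether almost all generators do. Kaloshin and Rodnianski~\cite{kaloshin} proved an almost sure separation of $2^{-O(g^2)}$, and Appendix~\ref{app:haar} follows the same measure-theoretic strategy. Theorem~\ref{thm:dich} answers the analogous question for doped states in the negative. It does not bear on the question for $SU(2)$, since our registers grow with $t$.

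Several ingredients of the construction have known origins. Commutators compute AND in Barrington's theorem~\cite{barrington}. Addition and multiplication of the vectors $\ket{v_a}$ are the operations of the GHZ/W calculus~\cite{coecke}. Loading $s^2$ bits with $O(s)$ costly gates is the square-root saving of Paterson and Stockmeyer~\cite{paterson}, which has a counterpart for $T$-counts in~\cite{low}. The norm argument behind Eq.~\eqref{eq:upper} is the classical reason why algebraically dependent transcendental numbers have equivalent order functions~\cite{mahler}. Counts of polynomial values are related to Mahler measure in~\cite{breuillard}.

\section{Conclusions}
We have classified the doping gates for which $t$-doped stabilizer states can be learned exactly from $\poly(n,2^t)$ copies: they are the algebraic gates. For gates with one transcendental parameter, the cost of exact learning is governed by the order function of that parameter. None of these distinctions affects the $\poly(n,2^t,1/\varepsilon)$ bound for approximate learning.

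Three questions remain open. First, for a Haar-random gate, which has several independent transcendental parameters, we have only placed the exponent between $t^2$ and $t^3$. Second, the gate $\Lambda$ uses both $V$ and $V^\dag$. This is no restriction for phase gates, but we do not know whether Theorem~\ref{thm:dich}(b) holds in general without inverses. Third, Theorem~\ref{thm:examples}(b) fixes the exponential rate only up to an absolute factor. It would be interesting to know whether $t^{-1}\log(1/\delta_t)$ converges to a height of $e^{i\theta}$.

\onecolumn
\appendix
\section{Technical preliminaries}
\subsection{The field of a gate set}\label{app:field}
The coefficient $r_V(P,Q)=2^{-l}\tr(QV^{-1}PV)$ is unchanged when $V$ is divided by one of its nonzero entries. It therefore lies in the field $F$ generated by $i$ and the ratios of entries of each gate, so $K\subseteq F$.

Conversely, $V_{ab}\overline{V_{cd}}=\bra dV^\dag\ket c\!\bra aV\ket b$. Expanding $\ket c\!\bra a$ in Pauli strings shows that this number is a $\Q(i)$-linear combination of transfer coefficients. Fixing a nonzero entry $V_{cd}$ and taking ratios gives $F=K(i)$. Since $K$ is finitely generated, $\G$ is algebraic if and only if $K$ is a number field.

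\subsection{Order functions and heights}\label{app:dio}
The \emph{length} $L(p)$ of a polynomial is the sum of the absolute values of its coefficients. It is subadditive and submultiplicative. Mahler's function $O(u\,|\,\xi)$ is the maximum of $\log(1/|p(\xi)|)$ over integer polynomials with $p(\xi)\ne0$ and $2^{\deg p}L(p)\le u$. For $s\ge1$,
\begin{equation}
O(2^s\,|\,\xi)\le\omega_\xi(s)\le O(2^{3s}\,|\,\xi).
\end{equation}
Nesterenko's theorem~\cite{nesterenko} states that, for almost every real $\xi$, there is a constant $C_\xi$ with $O(u\,|\,\xi)\le C_\xi(\log u)^2$ for all large $u$.

Let $z$ be algebraic, with minimal polynomial $f=a\prod_{j=1}^D(x-\alpha_j)$ normalized to have coprime integer coefficients. Its Mahler measure is $M=|a|\prod_j\max(1,|\alpha_j|)$, and its height is $h(z)=(\log M)/D$. We use two standard inequalities~\cite[Ch.~3]{waldschmidt}. For algebraic $\alpha\ne0$, algebraic $z_1,z_2$ and $g\in\Z[x_1,x_2]$,
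\begin{equation}\label{eq:heights}
\log\frac1{|\alpha|}\le\deg(\alpha)\,h(\alpha),\qquad
h\big(g(z_1,z_2)\big)\le\log L(g)+\sum_{j=1}^2\deg_{x_j}(g)\,h(z_j).
\end{equation}

\section{Exact gadgets from any non-Clifford gate}\label{app:gadgets}
\begin{lemma}\label{lem:lambda}
There is a $4$-doped circuit $\Lambda$ satisfying Eqs.~\eqref{eq:lambda} and \eqref{eq:beta}.
\end{lemma}
\begin{proof}
Let $V\in\G$ be non-Clifford. For some Pauli string $P$, the involution $A=V^\dag PV$ has two distinct strings $P_1,P_2$ in its Pauli expansion. Choose a Pauli string $Q$ that anticommutes with $P_1P_2$. It commutes with exactly one of $P_1,P_2$, so $QAQ$ is not proportional to $A$. Hence $W_0=AQAQ$ is not a scalar.

Controlled Pauli strings are Clifford gates. Controlled-$A$ is obtained from controlled-$P$ by one $V$ and one $V^\dag$ on the target. With four doping gates we can therefore apply $A^xQ^yA^xQ^y=W_0^{xy}$, controlled on two bits $x,y$.

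An operator that has all computational basis states and $\ket+^{\otimes l}$ as eigenvectors is a scalar. So there is a Clifford unitary $B$ such that $B\ket{0^l}$ is not an eigenvector of $W_0$. Then $\bra wB^\dag W_0B\ket{0^l}\ne0$ for some $w\ne0^l$. Multiply $B$ on the right by a CNOT circuit that sends $10^{l-1}$ to $w$. This circuit fixes $0^l$, so we may assume $w=10^{l-1}$. Conjugating the target by $B$ gives the claim with $W=B^\dag W_0B$.
\end{proof}

\begin{lemma}\label{lem:field}
The projector $\Pi$ is realized by a gadget with eight doping gates on $O(l)$ qubits. For every $a\in F$, the vector $\ket{v_a}$ is realized by a gadget.
\end{lemma}
\begin{proof}
Put $\alpha=\bra{0^l}W\ket{0^l}$ and $\ket\chi=\alpha\ket0+\beta\ket1$. Prepare the target of $\Lambda$ in $\ket{0^l}$, and afterwards project its last $l-1$ qubits onto $\ket0$. The resulting map is
\begin{equation}
\ket{xy}\mapsto\ket{xy}\ket0\quad(xy=0),\qquad\ket{11}\mapsto\ket{11}\ket\chi.
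\end{equation}
A second copy, with its controls prepared in and projected onto $\ket{11}$, realizes $\ket\chi$. Apply the stabilizer bra $\bra{01}-\bra{10}$ to the two remaining target qubits. It maps $\ket0\ket\chi$ to $\beta\ne0$ and $\ket\chi\ket\chi$ to $0$. This realizes $\Pi$.

Let $\mathcal{A}$ be the set of $a\in\mathbb{C}$ for which $\ket{v_a}$ is realized by a gadget. It contains $0$ and $1$. The gates $S$ and $X$ show that it is closed under $a\mapsto ia$ and, for $a\neq0$, under $a\mapsto1/a$. Moreover, with the first qubit as control,
\begin{equation}
(I\otimes\bra0)\,\mathrm{CNOT}\ket{v_a}\ket{v_b}=\ket{v_{ab}},\qquad
(\bra+\otimes I)\,\mathrm{CNOT}\;\Pi\ket{v_a}\ket{v_b}=2^{-1/2}\ket{v_{a+b}}.
\end{equation}
Thus $\mathcal{A}$ is a field containing $i$.

For $V\in\G$, a gadget realizes $(V\otimes I)\sum_x\ket x\ket x$, whose amplitudes are the entries of $V$. Any two distinct bit strings can be sent to $00\cdots0$ and $10\cdots0$ by $X$ and CNOT gates. Projecting all but the first qubit onto $\ket0$ then isolates the two corresponding entries. So $\mathcal{A}$ contains all ratios of entries of $V$, and $F\subseteq\mathcal{A}$.
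\end{proof}

\section{Proofs}
\subsection{Proof of Eq.~\eqref{eq:upper}}\label{app:norm}
The field $K$ is finitely generated and algebraic over $\Q(\xi)$, so it has a finite basis $b_1=1,b_2,\dots,b_d$ over $\Q(\xi)$. Define the matrix $\rho(a)$ by $ab_j=\sum_k\rho(a)_{jk}b_k$. The map $\rho$ is a ring homomorphism, and $a$ is an eigenvalue of the real matrix $\rho(a)$, with eigenvector $(b_1,\dots,b_d)$. Fix a nonzero $u\in\Z[\xi]$ such that $u\rho(r)$ has entries in $\Z[\xi]$ for every transfer coefficient $r$.

Let $x\ne0$ be a difference of two elements of $E_t$, and put $A=u^t\rho(x)$. By Eq.~\eqref{eq:paths}, $A$ is a signed sum of at most $2\cdot4^{lt}$ products of $t$ matrices from a fixed finite list. Its entries are therefore values at $\xi$ of integer polynomials of degree $O(t)$ and length $2^{O(t)}$. Since $d$ is fixed, the same is true of $\det A$.

The determinant is nonzero because $\rho(x)\rho(1/x)=I$. One eigenvalue of $A$ is $u^tx$, and the others have modulus at most $\|A\|\le2^{O(t)}$. For a sufficiently large integer $C$,
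\begin{equation}
2^{-\omega_\xi(Ct)}\le|\det A|\le|u|^t\,|x|\,\|A\|^{d-1}\le2^{Ct}|x|,
\end{equation}
which proves Eq.~\eqref{eq:upper}.

Now let $\G$ be algebraic and $\xi=0$, so that $u$ is an integer. Reading off the first row of $u^t\rho(x)$ for $x\in E_t$ shows that
\begin{equation}
E_t\subseteq\Big\{u^{-t}\sum_{j=1}^dc_jb_j\;:\;c_j\in\Z,\ |c_j|\le2^{Ct}\Big\}.
\end{equation}
The set on the right has $2^{O(t)}$ elements. Let $u'$ be a common denominator of the entries of all $\rho(b_j)$. If $x\ne0$ is a difference of two elements of this set, then $u'u^t\rho(x)$ is a nonsingular integer matrix of norm $2^{O(t)}$. The same determinant estimate gives $|x|\ge2^{-O(t)}$. This is the set searched in Section~\ref{sec:algorithm}.

\subsection{Algebraic phases}\label{app:rate}
\emph{Proof of Eq.~\eqref{eq:rateup}.} The transfer coefficients of $R_\theta$ belong to $\{0,1,\cos\theta,\pm\sin\theta\}$. After multiplication by $2z$, each is an integer polynomial in $z$ and $i$, of length at most $2$ and of degree at most $2$ in $z$. Let $x\ne0$ be a difference of two elements of $E_t$. By Eq.~\eqref{eq:paths}, $(2z)^tx=g(z,i)$ for an integer polynomial $g$ with $L(g)\le2\cdot8^t$ and degree at most $2t$ in its first variable. This number has degree at most $2D$, and $h(i)=0$. Equation~\eqref{eq:heights} gives
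\begin{equation}
\log\frac1{|x|}\le t+2D\Big(3t+1+2t\,\frac{\log M}D\Big)\le9(D+\log M)\,t.
\end{equation}

\emph{Proof of Eq.~\eqref{eq:ratelow}.} Take $s\ge2D$ with $2^s\ge M$, and put $k=s-D\ge s/2$. Consider the $2^{s^2}$ polynomials of degree less than $s$ with coefficients in $\{0,\dots,2^s-1\}$. We first bound how many of them can share a value at $z$. By Gauss's lemma, two that do so differ by $fg$, where $f$ is the minimal polynomial of $z$, $g\in\Z[x]$ and $\deg g<k$. The coefficient vector of this difference satisfies $\|fg\|_2\le2^s\sqrt s$.

Form $\tilde f$ from $f$ by replacing each factor $x-\alpha_j$ with $|\alpha_j|<1$ by $1-\overline{\alpha_j}x$. The polynomial $\tilde f$ is real, it has the same modulus as $f$ on the unit circle, and $|\tilde f(0)|=M$. Parseval's identity gives $\|\tilde fg\|_2=\|fg\|_2$.

Send $g$ to the vector of the $k$ lowest coefficients of $\tilde fg$. This linear map is triangular with diagonal entries $\tilde f(0)$. The images of distinct integer polynomials thus differ by at least $M$ in some coordinate, and the open cubes of side $M$ centred on them are disjoint. For the polynomials $g$ above, these cubes lie in the ball of radius
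\begin{equation}
2^s\sqrt s+\tfrac12M\sqrt k\le2^{s+1}\sqrt k.
\end{equation}
A ball of radius $R$ in $\mathbb{R}^k$ has volume at most $(R\sqrt{2\pi e/k})^k$, and $2\sqrt{2\pi e}<9$. Each value at $z$ is therefore taken at most $(9\cdot2^s/M)^k$ times. The number $J$ of distinct values satisfies
\begin{equation}
J\ge2^{sD}(M/9)^{s-D}.
\end{equation}

These values include $0$ and $1$, and lie in a disc of radius $s2^s$. Comparing areas, two of them are at distance at most $4s2^s/\sqrt J$. The difference of the corresponding polynomials is in $\mathcal{P}_s$. Since $1+\frac12\log9<3$, for large $s$ we get
\begin{equation}
\omega_z(s)\ge\tfrac12\log J-s-\log(4s)\ge(\mu/2-3)\,s.
\end{equation}
Also $\omega_z(s)\ge0$. Hence $s+\omega_z(s)\ge s\max(1,\mu/2-2)\ge\mu s/6$.

\subsection{Haar-random gates}\label{app:haar}
Fix the Clifford gates of a $t$-doped circuit, the positions of $V$ and $V^\dag$, and a Pauli observable. The expectation value is then a function of $V$. We claim that only $2^{O(t^2)}$ such functions occur, whatever the number of qubits.

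Move all Clifford gates to the end of the circuit and absorb them into the observable. Each doping gate becomes a linear combination of ordered products of $2l$ signed Pauli strings, with coefficients determined by $V$ or $V^\dag$. Together with the observable, this gives $r\le2lt+1$ signed strings $P_1,\dots,P_r$. The function is determined by the sequence of choices between $V$ and $V^\dag$, and by the expectations in $\ket{0^n}$ of all words in the $P_j$. These expectations vanish on nondiagonal words and are multiplicative on diagonal ones. They are therefore determined by three pieces of data:
\begin{itemize}
\item the commutation signs of the $P_j$;
\item the subspace of $v\in\mathbb{F}_2^r$ for which $P_1^{v_1}\cdots P_r^{v_r}$ is diagonal;
\item the expectations, in $\{\pm1,\pm i\}$, on a basis of this subspace.
\end{itemize}
All of this takes $O(r^2)$ bits, which proves the claim.

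Outside a Haar-null set, write $V=(I+iH)(I-iH)^{-1}$ with $H$ Hermitian. Let $y\in\mathbb{R}^k$, with $k=4^l$, list the independent real and imaginary parts of the entries of $H$. This parametrization is a diffeomorphism, so it preserves null sets. Each transfer coefficient is an integer polynomial in $y$ divided by $u(y)=2^l|\det(I-iH)|^2>0$. By Eq.~\eqref{eq:paths} and the claim, every nonzero difference of elements of $E_t$ equals $g(y)/u(y)^t$, where $g$ belongs to a list of $2^{O(t^2)}$ nonzero integer polynomials. The list does not depend on $y$, and its members have degree at most $d=O(t)$.

For any nonzero $g\in\Z[y_1,\dots,y_k]$ of degree at most $d$, any $B>0$ and any $0<\epsilon<1$,
\begin{equation}\label{eq:small}
\operatorname{vol}\{y\in[-B,B]^k:|g(y)|<\epsilon^{kd}\}\le2kd\,\epsilon\,(2B)^{k-1}.
\end{equation}
We prove this by induction on $k$. For $k=0$, a nonzero integer has modulus at least $1$. For $k\ge1$, apply the induction hypothesis to the leading coefficient of $g$ in $y_k$. Where that coefficient has modulus at least $\epsilon^{(k-1)d}$, we have $|g(y)|\ge\epsilon^{kd}$ unless $y_k$ is within $\epsilon$ of one of at most $d$ complex roots. This excludes a further volume of at most $2d\epsilon(2B)^{k-1}$, as required.

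Take $\epsilon=2^{-Ct^2}$ with $C$ sufficiently large. The sum of the bounds \eqref{eq:small} over all $t\geq1$ and all $g$ in the $t$th list converges. Apply the Borel--Cantelli lemma for each integer $B$. For almost every $y$ and all sufficiently large $t$, we obtain
\begin{equation}
\delta_t\ge\epsilon^{kd}\,u(y)^{-t}=2^{-O(t^3)}.
\end{equation}
This completes the proof of Theorem~\ref{thm:examples}(c).

\end{document}
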